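# Dropout as a Diffusion over Optimal Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the retain probability is adapted to the size of the factors, dropout for matrix factorization (MF) solves a convex problem with squared nuclear norm regularization. This determines the product of the factors, but leaves a large set of optimal factorizations. In this paper we ask which of them the stochastic algorithm prefers. We prove that, for wide factors and small steps, the product stays optimal while the distribution of the columns follows an explicit nonlinear diffusion equation. If the retained singular values are equal, the columns become uniformly distributed, and the variance of the stochastic objective tends to its least possible value. If $k$ equal singular values dominate, the loadings on the weak directions approach a Student law with $(k+8)/3$ degrees of freedom. Hence dropout produces heavy tails whose index depends on neither the step size nor the dropout rate.

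## 1 INTRODUCTION

Many learning problems have far more parameters than their objective can determine. The training algorithm then decides which solution is returned. Dropout for MF is a convenient place to study this, because all its optimal solutions are known.

Given $X\in\mathbb R^{m\times n}$, one looks for $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ that solve
$$\min_{U,V}\ \mathbb E_r\|X-U\,\mathrm{diag}(r)V^\top\|_F^2, \tag{1}$$
where the entries of $r$ are i.i.d. Bernoulli$(\theta)$. Cavazza et al. [5] proposed the retain probability
$$\theta(d)=\frac{p}{d-(d-1)p},\qquad 0<p<1. \tag{2}$$
With this choice, the optimal prediction $\theta UV^\top$ is the minimizer $A^{\rm opt}$ of
$$\|X-A\|_F^2+\gamma\|A\|_\star^2,\qquad \gamma=\tfrac{1-p}{p}. \tag{3}$$

As $d$ grows, $A^{\rm opt}$ stays fixed while the set of its optimal factorizations grows. Moreover, the expected number $d\theta(d)$ of retained columns tends to $1/\gamma$. Each training step is therefore an interaction among a few columns, like a collision in a dilute gas, and these interactions do not stop at the optimum. We ask where they take the columns.

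Our contributions are as follows.

1. For every $X$, we derive the equation that governs dropout training along the optimal set, in a joint limit of large $d$ and small step size.
2. For a flat retained spectrum, we prove that relative entropy decreases and the columns become uniformly distributed. Thus the algorithm also minimizes the variance of its own objective among optimal factorizations.
3. For a spiked spectrum, we identify the law of the weak loadings. With one dominant and one weak direction, its density is $2/(\pi(1+z^2)^2)$.
4. For arbitrary spectra with a simple smallest retained value, we prove a long-time power-law lower bound on the fraction of columns aligned with the weakest direction.

**Paper outline.** Section 2 discusses earlier work. Sections 3, 4 and 5 contain the analysis, Section 6 gives two examples, and Section 7 concludes. Proofs are collected in the Supplementary Material.

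## 2 RELATED WORK

Following [5], Mianjy et al. [14] characterized the global minimizers at fixed size, and Mianjy and Arora [13] studied deep linear networks. Senen-Cerda and Sanders [16] obtained local convergence rates for the gradient flow. These results concern the expected objective, which cannot distinguish one minimizer from another. Bank and Giryes [2] related dropout in autoencoders to equiangular tight frames and the Welch bound. Chen et al. [6] showed that gradient noise can attract training to networks with redundant units. In the setting of Theorem 2, it does the opposite.

Small noise near a manifold of equilibria is the subject of Katzenberger's theorem [11]. Li et al. [12] applied it to stochastic gradient descent (SGD), and Shalova et al. [17] to noise injection, including dropout. Those limits hold in fixed dimension. Chizat et al. [7] classified the infinite-width limits of dropout in two-layer networks, including regimes with few active units. We take both limits together, pass to the slower time scale on which the optimal set is explored, and determine the resulting laws.

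Multiplicative noise is a known cause of heavy tails in SGD [9, 10]. There the tails become lighter as the step size decreases, whereas ours survive a vanishing step size. The density $2/(\pi(1+z^2)^2)$ was found for scalar granular gases by Baldassarri et al. [1], and arises from a Fokker–Planck limit in Pareschi and Toscani [15]. The scalar case of our equation (14) belongs to that theory. We also use Dufresne's identity [8] and the classical method of perturbed test functions.

## 3 DROPOUT TRAINING AT THE OPTIMUM

We study Algorithm 1 of [5], writing $\eta$ for its effective step size. Problem (1) uses the normalization of that algorithm. Multiplying both factors by $\sqrt\theta$ gives the version with $1/\theta$ inside the norm.

> **Algorithm 1.** For $t=0,1,\dots$, sample a fresh mask $r$, set $D=\mathrm{diag}(r)$, and update simultaneously
> $$U\leftarrow U+\eta\,(X-UDV^\top)VD,\qquad V\leftarrow V+\eta\,(X-UDV^\top)^\top UD .$$

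Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$. By [5],
$$A^{\rm opt}=L\,\mathrm{diag}(\sigma_1-\mu,\dots,\sigma_\ell-\mu)R^\top,\qquad \mu=\gamma\|A^{\rm opt}\|_\star .$$
Here $\ell$ counts the singular values above $\mu$, and $L,R$ hold the corresponding singular vectors. We assume $d\ge\ell\ge2$ and $\theta=\theta(d)$, and put
$$S=\frac{\mathrm{diag}(\sigma_1-\mu,\dots,\sigma_\ell-\mu)}{\|A^{\rm opt}\|_\star},\qquad a=\frac{\mu}{1-\theta}.$$
Thus $\operatorname{tr}S=1$. Rescaling a pair of columns $(u_i,v_i)$ by reciprocal factors does not change (1). We call a factorization *balanced* if $\|u_i\|=\|v_i\|$ for all $i$. The first part of the next statement is essentially in [14].

**Proposition 1.** *The balanced global minimizers of (1) are the pairs*
$$U=\sqrt a\,LW,\qquad V=\sqrt a\,RW, \tag{4}$$
*where $W\in\mathbb R^{\ell\times d}$ has unit columns $w_i$ and $WW^\top=dS$. At such a pair,*
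$$\operatorname{Var}_r\|X-U\mathrm{diag}(r)V^\top\|_F^2=a^4\Big[d\theta(1-\theta)+2\theta^2(1-\theta)^2\sum_{i\ne j}(w_i\cdot w_j)^4\Big].$$

A wide optimal factorization is therefore described by a probability measure $\nu$ on the unit sphere of $\mathbb R^\ell$, and optimality fixes only its second moment. Other moments still matter. The variance above tends to
$$\mu^4\Big(\frac1\gamma+\frac{2\,\mathrm{FP}(\nu)}{\gamma^2}\Big),\qquad \mathrm{FP}(\nu)=\iint(x\cdot y)^4\,d\nu(x)\,d\nu(y), \tag{5}$$
where FP is the fourth frame potential.

Algorithm 1 preserves the form (4), though not the constraints on $W$. We follow the empirical measure of the directions $x_i=w_i/\|w_i\|$.

**Remark 1.** If every $w_i$ lies on a coordinate axis, it stays there forever. This happens when the columns of a singular value decomposition are duplicated, as in Algorithm 2 of [5]. To exclude such states, we call $\nu$ *nondegenerate* if no nonzero quadratic form vanishes on its support. Every measure with a density is nondegenerate.

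## 4 CONNECTIONS WITH A DIFFUSION ON THE SPHERE

We extend functions on the sphere by $f(w)=f(w/\|w\|)$ and write $\nu(f)=\int f\,d\nu$. For a symmetric matrix $H$, let $q_H(x)=x^\top Hx$ on the sphere, and define
$$Z_Hf(x)=Hx\cdot\nabla f(x),\qquad \mathcal A_\nu f(x)=\frac12\int (x\cdot y)^2\,y^\top\nabla^2f(x)\,y\ d\nu(y).$$
The operator $\mathcal A_\nu$ describes the noise that a column receives from the other columns. On traceless symmetric matrices, define the positive semidefinite operator $\mathcal K_\nu$ by
$$\langle\mathcal K_\nu H,H'\rangle=\nu(Z_Hq_{H'})=2\,\nu(Hx\cdot H'x-q_Hq_{H'}).$$
When $\mathcal K_\nu\succ0$, there is a unique traceless symmetric $B_\nu$ with $\langle\mathcal K_\nu B_\nu,H\rangle=-\nu(\mathcal A_\nu q_H)$ for all $H$. Our equation is
$$\frac{d}{d\tau}\nu_\tau(f)=\nu_\tau(\mathcal L_{\nu_\tau}f)\quad\text{for all smooth }f,\qquad \mathcal L_\nu=\mathcal A_\nu+Z_{B_\nu}. \tag{6}$$
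The matrix $B_\nu$ is the multiplier that keeps the second moment constant.

**Proposition 2.** *For nondegenerate $\nu_0$, equation (6) has a unique solution with $\mathcal K_{\nu_\tau}\succ0$. It exists for all $\tau\ge0$, stays nondegenerate, and conserves the second moment. Consecutive eigenvalues of $B_{\nu_\tau}$ differ by at most $16$.*

**Theorem 1.** *Fix $X$, $p$ and $\beta>0$, and let $d\to\infty$ with $0<\eta\le d^{-\beta}$. Start Algorithm 1 at balanced global minimizers whose empirical measures converge weakly to a nondegenerate $\nu_0$. Let $\nu^d_\tau$ be the empirical measure of the directions at iteration*
$$t=\Big\lfloor\frac{\tau d}{\eta^2\|A^{\rm opt}\|_\star^2}\Big\rfloor .$$
*Then, in probability and uniformly for $\tau$ in bounded intervals, $\theta UV^\top\to A^{\rm opt}$, $\max_i|\|w_i\|-1|\to0$, and $\nu^d_\tau$ converges weakly to the solution $\nu_\tau$ of (6).*

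The prediction and the expected objective are constant in the limit, while the factors keep changing. Apart from the unit of time, $X$ and $p$ enter only through $S$. Since the sampled loss is a quadratic polynomial in $r$, its variance along the trajectory converges to (5), evaluated at $\nu_\tau$.

## 5 THE FACTORS SELECTED BY DROPOUT

We first consider a flat spectrum. Let $\mathrm{Ent}(\nu)$ be the relative entropy with respect to the uniform measure. There is no immediate reason for it to decrease, because $\mathcal L_\nu$ does not in general preserve the uniform measure. It decreases because the noise is generated by $\nu$ itself.

**Theorem 2.** *Let $\nu_0$ be nondegenerate with second moment $S=I/\ell$. For $\tau>0$, the entropy is finite and*
$$\frac{d}{d\tau}\mathrm{Ent}(\nu_\tau)\le-(\ell+2)\Big(\mathrm{FP}(\nu_\tau)-\frac{3}{\ell(\ell+2)}\Big)\le0 .$$
*Moreover, $\mathrm{Ent}(\nu_\tau)\to0$ exponentially fast.*

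The number $3/(\ell(\ell+2))$ is the minimum of FP, known as the Welch–Sidelnikov bound. By (5), the algorithm drives the variance of its objective to the smallest value compatible with optimality.

For unequal singular values, one might expect the columns to form a narrow Gaussian cloud around the dominant directions. The next result shows otherwise. We split $x=(x',x'')\in\mathbb R^k\times\mathbb R^{\ell-k}$.

**Theorem 3.** *Fix $1\le k<\ell$ and a positive diagonal matrix $\Lambda$ of trace one. Let $\nu_0^\delta$ be nondegenerate, invariant under orthogonal transformations of $x'$, and of second moment*
$$S=\mathrm{diag}\big(\tfrac{1-\delta}{k}I_k,\ \delta\Lambda\big).$$
*Put $z=x''/\sqrt\delta$ and assume $\sup_\delta\nu_0^\delta(\|z\|^4)<\infty$. Then, for every smooth compactly supported $f$,*
$$\lim_{\tau\to\infty}\ \limsup_{\delta\to0}\ \big|\nu^\delta_\tau(f(z))-\mathbb Ef(z_\infty)\big|=0,$$
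*where $z_\infty$ has the centered multivariate Student law with covariance $\Lambda$ and*
$$\alpha=\frac{k+8}{3}$$
*degrees of freedom.*

The invariance assumption asks the initial law to respect a symmetry of $X$. For $k=1$, it is a single reflection. The limit has tail index $\alpha$, and its fourth moment is infinite exactly when $k\le4$.

A power law also holds in long-time average at fixed $\delta$, with no equality among the leading singular values.

**Theorem 4.** *Let $\nu_0$ be nondegenerate, with second moment $S$, and invariant under the reflection of the last coordinate. Put $\delta=S_{\ell\ell}$ and suppose $g=S_{\ell-1,\ell-1}-\delta>0$. Then*
$$\liminf_{T\to\infty}\frac1T\int_0^T\nu_\tau\{x:x_\ell^2>\tfrac12\}\,d\tau\ \ge\ \tfrac12\,\delta^{\alpha/2},\qquad \alpha=1+\frac{256\,\ell}{g^2}.$$

This exponent is not optimized. Sub-Gaussian loadings at scale $\sqrt\delta$ would make the fraction exponentially small in $1/\delta$.

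## 6 EXAMPLES

**Factorizing the identity.** Let $X=I_\ell$ and $p=1/2$, so that $\mu=\ell/(\ell+1)$. Duplicating an orthonormal basis gives an optimal factorization with limiting variance $\mu^4(1+2/\ell)$. From any nondegenerate optimal law, however close to that one, Theorem 2 takes the variance to $\mu^4\big(1+6/(\ell(\ell+2))\big)$.

**The entry of the second singular value.** Let $X$ be any matrix with $\sigma_1>\sigma_2>\sigma_3$. The rank of $A^{\rm opt}$ passes from one to two at $p_\star=1-\sigma_2/\sigma_1$. As $p\downarrow p_\star$, we are in the regime of Theorem 3 with $k=1$ and $\ell=2$. The standardized loadings on the second singular vector approach the density
$$\frac{2}{\pi(1+z^2)^2}.$$
Under this law, a fraction of about $3\cdot10^{-3}$ of the columns lies beyond five standard deviations. The Gaussian figure is about $6\cdot10^{-7}$.

## 7 CONCLUSIONS

The expected dropout objective fixes the second moment of the columns, and the sampling noise acts on the rest of their distribution. We derived the equation for this second effect. It spreads the columns uniformly over equally strong directions and gives them Student tails along weak ones.

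Our analysis starts from balanced minimizers and does not cover the initial descent towards them. We also leave open whether (6) has a unique nondegenerate equilibrium for every spectrum.

## SUPPLEMENTARY MATERIAL

Throughout, $\omega=x\cdot y$, and $|\cdot|$ is the Euclidean or Frobenius norm. Double integrals are taken against $\nu\otimes\nu$. We put $c=d\theta$, so that (2) gives $c=(1-\theta)/\gamma$ and $ac=\|A^{\rm opt}\|_\star$.

### A. Proof of Proposition 1

With $A=\theta UV^\top$, the objective is
$$|X-A|^2+\theta(1-\theta)\sum_i|u_i|^2|v_i|^2\ \ge\ |X-A|^2+\gamma\Big(\theta\sum_i|u_i||v_i|\Big)^2\ \ge\ |X-A|^2+\gamma\|A\|_\star^2 .$$
The stated pairs exist by the Schur–Horn theorem and attain the minimum of (3). Hence every minimizer has $A=A^{\rm opt}$, equal products $|u_i||v_i|$, and
$$\sum_i|u_i||v_i|=\|UV^\top\|_\star=\sum_iL^\top u_i\cdot R^\top v_i .$$
For balanced factors, equality in Cauchy–Schwarz forces (4) with the stated constraints.

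Let $\xi_i=r_i-\theta$. Up to an additive constant, the sampled loss is $a^2|(1-\theta)I-\sum_i\xi_iw_iw_i^\top|^2$. Since $\xi_i^2=\theta(1-\theta)+(1-2\theta)\xi_i$, its random part is
$$a^2\Big(-\sum_i\xi_i+2\sum_{i<j}\xi_i\xi_j(w_i\cdot w_j)^2\Big).$$
The summands are uncorrelated, which gives the variance. ∎

### B. Proof of Proposition 2

**Positivity of $\mathcal K_\nu$.** Suppose $\langle\mathcal K_\nu H,H\rangle=0$ for a traceless $H\neq0$. Then every point of the support is an eigenvector of $H$. For eigenvectors $v,v'$ with different eigenvalues, the form $(v\cdot x)(v'\cdot x)$ vanishes on the support. So nondegeneracy implies $\mathcal K_\nu\succ0$.

**The bound on $B_\nu$.** The integrand of $\mathcal A_\nu f$, including the factor $1/2$, is the coefficient of $s^2$ in $f(x+s\omega y)$. Using $|x+s\omega y|^2=1+2s\omega^2+s^2\omega^2$, we find
$$\mathcal A_\nu q_H(x)=\int\Big[\omega^2\big(q_H(y)-q_H(x)\big)-4\omega^3\big(x^\top Hy-\omega q_H(x)\big)\Big]d\nu(y). \tag{7}$$
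Let $P$ be an orthogonal projection, and put $\bar q=(q_P(x)+q_P(y))/2$. Symmetrizing (7) gives
$$\nu(\mathcal A_\nu q_P)=-4\iint\omega^3J,\qquad J=(1-\bar q)\,x^\top Py-\bar q\,x^\top(I-P)y .$$
Let $\epsilon_x=\min(q_P(x),1-q_P(x))$. If $q_P(x)$ and $q_P(y)$ lie on the same side of $1/2$, then $|J|\le\epsilon_x+\epsilon_y$. Otherwise $|\omega|\le\sqrt{\epsilon_x}+\sqrt{\epsilon_y}$ and $|J|\le1$. In both cases $|\omega^3J|\le2(\epsilon_x+\epsilon_y)$, so
$$|\nu(\mathcal A_\nu q_P)|\le32\,\nu(q_P(1-q_P)).$$
Now use coordinates in which $B_\nu=\mathrm{diag}(b_1\ge\dots\ge b_\ell)$, and let $P$ project on the first $s$ of them. Then
$$\nu(Z_{B_\nu}q_P)=2\sum_{i\le s<j}(b_i-b_j)\,\nu(x_i^2x_j^2)\ge2(b_s-b_{s+1})\,\nu(q_P(1-q_P)).$$
The left side equals $-\nu(\mathcal A_\nu q_P)$, and the last integral is positive when $\mathcal K_\nu\succ0$. Hence $b_s-b_{s+1}\le16$.

**Existence and uniqueness.** First prescribe continuous coefficients, given by paths $\tilde\nu_\tau$ and $B_\tau$. Let $\Xi$ be a continuous Gaussian martingale of symmetric matrices such that $\langle H,\Xi\rangle$ has variance rate $\tilde\nu_\tau(q_H^2)$. Solve the Itô equation
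$$dG=(B_\tau\,d\tau+d\Xi)\,G,\qquad G_0=I .$$
For an independent $x_0\sim\nu_0$, the process $G_\tau x_0/|G_\tau x_0|$ has generator $\mathcal A_{\tilde\nu_\tau}+Z_{B_\tau}$.

The matrix $G_\tau$ is invertible, and $G_\tau^{\pm1}$ have all moments. Hence $\mathbb Ef(G_\tau G_s^{-1}x)$ solves the backward equation and has bounded spatial derivatives. Testing against it proves uniqueness for the linear forward equation. The same test bounds the change in $\nu_\tau(f)$ under a change of coefficients by $C_f$ times the time integral of their difference.

By (7), the coefficients of $\mathcal L_\nu$ are smooth functions of the moments of order at most six, as long as $\mathcal K_\nu\succ0$. Picard iteration on these moments gives a unique maximal solution.

The coefficients are uniformly bounded, so the representation by $G$ extends to any finite endpoint. If a quadratic form $q$ vanishes on the support of $\nu_\tau$, then almost surely $q\circ G_\tau$ vanishes on the support of $\nu_0$, so $q=0$. Thus the solution stays nondegenerate, including at the endpoint, and is global. Finally, $\nu(\mathcal L_\nu q_H)=0$ by the definition of $B_\nu$. ∎

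By uniqueness, every orthogonal symmetry of $\nu_0$ is a symmetry of $\nu_\tau$ and commutes with $B_{\nu_\tau}$.

### C. Proof of Theorem 1

Put $h=\eta a$, and denote averages over $i$ by a bar. Define
$$M=\overline{w_iw_i^\top},\qquad E=M-S,\qquad Q=\overline{x_ix_i^\top}-S,\qquad e_i=|w_i|^2-1 .$$
Let $E^\circ$ be the traceless part of $E$, and note that $\operatorname{tr}E=\bar e$. Since $\mathrm{diag}(\sigma_1,\dots,\sigma_\ell)/a=(1-\theta)I+cS$, substituting (4) in Algorithm 1 gives $\Delta w_i=hr_i(F_i-\zeta_i)$, where
$$F_i=-\big((1-\theta)e_iI+cE\big)w_i,\qquad \zeta_i=\sum_{j\ne i}(r_j-\theta)(w_j\cdot w_i)w_j .$$
One iteration advances $\tau$ by $\theta ch^2=\eta^2\|A^{\rm opt}\|_\star^2/d$. Also $F_i=-d\,\nabla_{w_i}\Phi$, where
$$\Phi=\tfrac c4|E|^2+\tfrac{1-\theta}4\overline{e_i^2}.$$
Since $E-Q=\overline{e_ix_ix_i^\top}$, we have $|E|^2+|Q|^2\le C\Phi$.

Fix $T$, and choose $\kappa>0$ with $\mathcal K_{\nu_\tau}\succeq2\kappa$ on $[0,T]$. Write $\nu$ for the current empirical measure. We stop the algorithm at time $T$, or when it first leaves the region
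$$\Phi\le h^{0.9},\qquad \max_ie_i^2\le h^{0.8},\qquad \mathcal K_\nu\succeq\kappa. \tag{8}$$
All estimates below are uniform in this region, and time integrals end at the stopping time. Expectations of increments are conditional on the current state.

The number $N=\sum_jr_j$ has bounded moments of all orders, also conditionally on $r_i=1$. Moreover, $|\Delta w_i|\le Chr_iN$.

**Step 1: confinement.** We have
$$\frac{|F_i|^2}{|w_i|^2}=\big((1-\theta)e_i+c\,q_E(x_i)\big)^2+c^2\big(|Ex_i|^2-q_E(x_i)^2\big).$$
The last term averages to $\frac{c^2}2\langle\mathcal K_\nu E^\circ,E^\circ\rangle$, so $|E^\circ|^2\le C\overline{|F_i|^2}$. Next, $q_E=q_{E^\circ}+\bar e/\ell$, and
$$\overline{\big((1-\theta)e_i+c\bar e/\ell\big)^2}\ge(1-\theta)^2\,\overline{e_i^2}.$$
It follows that $\Phi\le C\overline{|F_i|^2}$. The reverse bound $\overline{|F_i|^2}\le C\Phi$ is immediate.

The linear part of $\Delta\Phi$ has mean $-\theta h\overline{|F_i|^2}$ and size at most $Ch\sqrt{\Phi/d}\,N^{3/2}$. The remainder is at most $Ch^2N^5/d$. Similarly,
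$$\mathbb E\Delta(e_i^2)\le\theta h\big(-e_i^2+C|E|^2+Ch\big),\qquad |\Delta(e_i^2)|\le Cr_i(h|e_i|+h^2)N^4 .$$
Thus each of the processes $Y=\Phi/h$ and $Y=e_i^2/h^{0.9}$ starts at zero and satisfies
$$\mathbb E\Delta Y\le\theta h\,(C-Y/C),\qquad \mathbb E|\Delta Y|^j\le C_j\theta h\,(1+Y)^{j/2}\quad(j\ge2). \tag{9}$$
For every positive integer $s$, the binomial formula gives $\mathbb E\Delta(Y^s)\le C_s\theta h$. Hence $\mathbb EY^s\le C_s/h$ at the stopping time.

Violating one of the first two conditions in (8) requires some $Y>h^{-0.1}$. This has probability at most $C_s(d+1)h^{s/10-1}$, which tends to zero for large $s$. Summing the first inequality in (9) also gives
$$\mathbb E\int\frac{|Q|^2}{h}\,d\tau\le C\,\mathbb E\int\frac\Phi h\,d\tau\le C. \tag{10}$$

**Step 2: the drift of averages.** Write $\mathcal G\Psi=\mathbb E\Delta\Psi/(\theta ch^2)$. For smooth $f$, homogeneity gives $\nabla f(w_i)\cdot F_i=-cZ_Ef(x_i)$. The vector $\zeta_i$ is centered and independent of $r_i$, with covariance
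$$\theta(1-\theta)\sum_{j\ne i}(w_j\cdot w_i)^2w_jw_j^\top .$$
Since $f$ is bounded, its second-order Taylor remainder is $O(|\Delta w_i|^3)$ for increments of any size. (A zero column is assigned an arbitrary direction.) Therefore
$$\mathcal G\,\nu(f)=\nu(\mathcal A_\nu f)-h^{-1}\nu(Z_Ef)+o(1),\qquad \mathbb E|\Delta\nu(f)|^2\le Ch^2/d^2. \tag{11}$$
By the second estimate, $\mathcal G$ obeys the chain rule, up to $O(1/d)$, on smooth functions of finitely many such averages. The martingale part of such a function has total variance $O(1/d)$. Below, $\mathcal K_\nu^{-1}$ is multiplied by a smooth nonnegative cutoff, supported where $\mathcal K_\nu\succ0$ and equal to one near $\{\mathcal K_\nu\succeq\kappa\}$.

**Step 3: a sharper bound on $E$.** Since $|Q|^2|E|/h=O(h^{0.35})$, equation (11) gives
$$\mathcal G\,\tfrac12\langle Q,\mathcal K_\nu^{-1}Q\rangle=-h^{-1}\langle Q,E\rangle+o(1).$$
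Directly from the update,
$$\mathbb E\Delta M=-\theta h\big[2(1-\theta)(E-Q)+c(EM+ME)+O(\Phi+h)\big],$$
and $\mathbb E|\Delta M|^2\le Ch^2/d^2$. Using $\langle E,EM+ME\rangle\ge0$ and $(1-\theta)/c=\gamma$, we obtain
$$\mathcal G\Big(\frac{|E|^2}{4\gamma}+\frac12\langle Q,\mathcal K_\nu^{-1}Q\rangle\Big)\le-\frac{|E|^2}h+o(1).$$
The function in parentheses is nonnegative and starts at zero. Hence $\mathbb E\int|E|^2h^{-1}d\tau\to0$. By (10) and Cauchy–Schwarz,
$$\mathbb E\int\frac{|Q||E|}{h}\,d\tau\to0. \tag{12}$$

**Step 4: removing the singular drift.** Given $f$, define the traceless matrix $H_f(\nu)$ by $\langle\mathcal K_\nu H_f,H\rangle=\nu(Z_Hf)$. Then $\nu(Z_{B_\nu}f)=-\nu(\mathcal A_\nu q_{H_f})$. When (11) is applied to $\nu(f)-\langle H_f,Q\rangle$, the two terms $h^{-1}\nu(Z_Ef)$ cancel:
$$\mathcal G\big(\nu(f)-\langle H_f,Q\rangle\big)=\nu(\mathcal L_\nu f)+O(|Q||E|/h)+o(1).$$
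The martingale part, the largest jump and $Q$ all tend to zero. With (12), this gives, in probability,
$$\sup_\tau\Big|\nu^d_\tau(f)-\nu^d_0(f)-\int_0^\tau\nu^d_s(\mathcal L_{\nu^d_s}f)\,ds\Big|\to0,$$
where the supremum runs up to the stopping time.

Every subsequence has a further subsequence along which this holds almost surely for a countable $C^2$-dense family of $f$. The integrands are bounded, so Arzelà–Ascoli gives limit points of the stopped paths. Each limit point solves (6) up to the limiting stopping time, and so equals $\nu_\tau$ there. Since $\mathcal K_{\nu_\tau}\succeq2\kappa$, exit through the third condition in (8) has vanishing probability. Together with Step 1, this removes the stopping.

The remaining claims follow from (8) and $\theta UV^\top=\|A^{\rm opt}\|_\star LMR^\top$. ∎

### D. Proof of Theorem 2

In a tangent direction $v$ at $x$, the diffusion coefficient is $\int\omega^2(v\cdot y)^2d\nu(y)$. It is positive by nondegeneracy. The coefficients are smooth in $x$. They are also smooth in $\tau$, because the derivative of each moment is a smooth function of finitely many moments. By parabolic regularity [4], $\nu_\tau$ has a smooth positive density $\rho$ for $\tau>0$.

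**The entropy balance.** Write $Z_y=Z_{yy^\top}$, regarded also as a tangent vector field. Since $\int Z_y\,d\nu=Z_{I/\ell}=0$, we have
$$\mathcal L_\nu=\tfrac12\int Z_y^2\,d\nu(y)+Z_{B_\nu}.$$
On the sphere,
$$\operatorname{div}Z_H=\operatorname{tr}H-\ell q_H,\qquad Z_y\omega^2=2\omega^2(1-\omega^2).$$
In particular $\nu(\operatorname{div}Z_H)=0$. Put
$$\mathcal I=\iint(Z_y\log\rho(x))^2,\qquad \mathcal D=\mathrm{FP}(\nu)-\frac3{\ell(\ell+2)}.$$
Integrating by parts and using $\iint\omega^2=1/\ell$ gives
$$\frac{d}{d\tau}\mathrm{Ent}=-\frac{\mathcal I}2+\frac12\iint\big[Z_y\operatorname{div}Z_y+(\operatorname{div}Z_y)^2\big]=-\frac{\mathcal I}2+\frac{\ell(\ell+2)}2\mathcal D .$$

**The inequality $\mathcal I\ge(\ell+2)^2\mathcal D$.** Let $\hat x=xx^\top-I/\ell$. On traceless symmetric matrices, let $\mathcal C=\int\hat y\otimes\hat y\,d\nu$, which is invertible by nondegeneracy. This space has dimension $(\ell-1)(\ell+2)/2$, and
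$$\operatorname{tr}\mathcal C=1-1/\ell,\qquad \operatorname{tr}\mathcal C^2=\mathrm{FP}(\nu)-1/\ell^2 .$$
With $\lambda=2/(\ell(\ell+2))$, it follows that $\operatorname{tr}(\mathcal C-\lambda)^2=\mathcal D$. Consider the test function
$$\psi(x,y)=\langle\hat x,(\mathrm{Id}-\lambda\mathcal C^{-1})\hat y\rangle,\qquad\text{for which}\quad \iint\psi^2=\operatorname{tr}(\mathcal C-\lambda)^2=\mathcal D .$$
The field $Z_{\hat x}$ vanishes at $x$. Hence, at the point $x$,
$$\int\psi(x,y)Z_y\,d\nu(y)=Z_{(\mathcal C-\lambda)\hat x}=Z_{\mathcal C\hat x}=\int\omega^2Z_y\,d\nu(y).$$
Another integration by parts gives
$$\iint\psi\,Z_y\log\rho=-\iint\big[2\omega^2(1-\omega^2)+\omega^2(1-\ell\omega^2)\big]=(\ell+2)\mathcal D .$$
Cauchy–Schwarz proves the inequality.

**Convergence.** Combining the two parts,
$$\frac d{d\tau}\mathrm{Ent}\le-\frac{\mathcal I}{\ell+2}\le-(\ell+2)\mathcal D\le0 .$$
So $\mathcal D$ is integrable in time. It is Lipschitz because the coefficients are bounded, and therefore $\mathcal D\to0$ and $\mathcal C\to\lambda\,\mathrm{Id}$. For all large $\tau$, this implies $\mathcal I\ge\frac\lambda4\nu(|\nabla\log\rho|^2)$. The logarithmic Sobolev inequality on the sphere, $\mathrm{Ent}(\nu)\le C_\ell\,\nu(|\nabla\log\rho|^2)$ [3], now gives exponential decay. ∎

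### E. Proof of Theorem 3

Expanding $(x+s\omega y)/|x+s\omega y|$ to second order shows that $\mathcal L_\nu$ has drift and covariance
$$\begin{aligned}\mathbf b(x)&=\int\big[-\omega^3y+\tfrac12(3\omega^4-\omega^2)x\big]d\nu(y)+B_\nu x-q_{B_\nu}(x)\,x,\\ \mathbf a(x)&=\int\omega^2(y-\omega x)(y-\omega x)^\top d\nu(y).\end{aligned} \tag{13}$$
By symmetry, $B_\nu=\mathrm{diag}(bI_k,B'')$. By Proposition 2, it is bounded uniformly in $\delta$. Terms odd in $y'$ integrate to zero, so $\int\omega^3y''d\nu=O(\delta|x''|)$.

Consequently $z$ has drift $O(|z|)$ and covariance $O(1+|z|^2)$. By Gronwall's lemma, $\nu^\delta_\tau(|z|^4)\le C_T$ on $[0,T]$.

Put $m_k=3/(k(k+2))$. Orthogonal invariance and this moment bound give
$$\int\omega^2d\nu=\frac1k,\qquad \int\omega^4d\nu=m_k,\qquad \frac1\delta\int\omega^2y''y''^\top d\nu=\frac\Lambda k,$$
each up to $O(\delta(1+|z|^2))$. By (13), there is a bounded symmetric matrix $\Gamma_\tau$ such that $z$ has drift and covariance
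$$-\Gamma_\tau z+O(\delta(1+|z|^3)),\qquad \Lambda/k+m_kzz^\top+O(\delta(1+|z|^4)).$$
The identity $\nu^\delta_\tau(zz^\top)=\Lambda$ holds at all times. Differentiating it gives
$$\Gamma_\tau\Lambda+\Lambda\Gamma_\tau=(1/k+m_k)\Lambda+O(\delta),$$
so $\Gamma_\tau=\frac12(1/k+m_k)I+O(\delta)$.

The limiting generator is thus that of
$$dz=-\tfrac12(1/k+m_k)\,z\,d\tau+\sqrt{m_k}\,z\,d\mathsf B+(\Lambda/k)^{1/2}d\mathsf W, \tag{14}$$
where $\mathsf B$ and $\mathsf W$ are independent scalar and vector Brownian motions. Solutions of (14) are affine in $z_0$, with a lognormal coefficient. The backward solution with terminal value $f$ therefore has bounded first and second spatial derivatives. Testing (6) against it yields
$$|\nu^\delta_\tau(f(z))-\mathbb Ef(z_\tau)|\le C_{T,f}\,\delta\qquad(\tau\le T),$$
where $z_0$ has the law of $z$ under $\nu_0^\delta$.

Let $\mathcal E_\tau=\exp\big(\sqrt{m_k}\,\mathsf B_\tau-\frac12(1/k+2m_k)\tau\big)$. Given $\mathsf B$ and $z_0$, the vector $z_\tau$ is Gaussian with mean $\mathcal E_\tau z_0$ and covariance
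$$\frac\Lambda k\int_0^\tau(\mathcal E_\tau/\mathcal E_s)^2ds .$$
The mean tends to zero in $L^1$, uniformly in $\delta$. By time reversal, the integral has the law of $\int_0^\tau\mathcal E_s^2ds$.

Dufresne's identity [8] states that $\int_0^\infty e^{2\mathsf B_s-\alpha s}ds$ has the law of $1/\chi^2_\alpha$, for every $\alpha>0$. After rescaling time by $m_k$, it applies with
$$\alpha=2+\frac1{km_k}=\frac{k+8}3 .$$
The conditional covariance therefore converges in law to $(\alpha-2)\Lambda/\chi^2_\alpha$. This Gaussian scale mixture is the stated Student law. ∎

### F. Proof of Theorem 4

Write $z=x_\ell$. By the reflection symmetry, the last coordinate vector is an eigenvector of $B_\nu$. Pairing $y$ with its reflection gives $|\int\omega^3y_\ell\,d\nu|\le3\delta|z|$. By (13) and Proposition 2,
$$|\mathbf b_\ell|\le\big(3\delta+1+16(\ell-1)\big)|z|\le16\ell\,|z| .$$
By Jensen's inequality,
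$$\mathbf a_{\ell\ell}\ge\Big(\int(\omega y_\ell-\omega^2z)\,d\nu\Big)^2=z^2(x^\top Sx-\delta)^2\ge g^2z^2(1-z^2)^2 .$$
With the stated $\alpha$, it follows that $\mathcal L_\nu|z|^\alpha\ge16\ell\alpha|z|^\alpha$ when $z^2\le1/2$. Everywhere else, $\mathcal L_\nu|z|^\alpha\ge-16\ell\alpha|z|^\alpha$. Since $|z|\le1$ and $\nu_\tau(|z|^\alpha)\ge\delta^{\alpha/2}$,
$$\frac d{d\tau}\nu_\tau(|z|^\alpha)\ge16\ell\alpha\Big(\delta^{\alpha/2}-2\,\nu_\tau\{z^2>\tfrac12\}\Big).$$
The integral of the left side over $[0,T]$ is at most one. Dividing by $T$ and letting $T\to\infty$ proves the claim. ∎
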